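# Generalized Multivalued Variational Inequalities in Dimension log log κ: Deterministic Complexity at Moderate Accuracy to Within an Asymptotic Factor of Two

Claude

*Autonomous unpublished manuscript*

**Abstract**—When its contraction constant is $1-1/\kappa$, Noor's Wiener-Hopf iteration reduces the residual of a generalized multivalued variational inequality by a factor $\varepsilon$ in $\lceil\kappa\ln(1/\varepsilon)\rceil$ evaluations of the multivalued operator. We show that, as $\kappa\to\infty$ with $\kappa^{-1/3}\le\varepsilon\le1/2$, every deterministic method needs $(1/2-o(1))\kappa\ln(1/\varepsilon)$ evaluations in the worst case. This holds already in dimension $O(\ln\ln\kappa/\ln\ln\ln\kappa)$, even if each evaluation returns the entire set of values. The hard operators have compact values, which need not be convex.

**Keywords**—Variational inequalities, Wiener-Hopf equations, Multivalued contractions, Lower bounds.

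## 1. INTRODUCTION

Noor [1] solved generalized multivalued variational inequalities by combining their Wiener-Hopf form with the selection technique of Nadler [2]. The resulting iteration converges at a rate $\theta=1-1/\kappa$, which is slow when $\kappa$ is large. We ask how much any other method can gain under the same hypotheses.

For single-valued contractions of Euclidean space, the answer depends on the dimension $d$. The rate $\theta$ cannot be improved when $d$ is comparable to the number of evaluations (see [3–5]). In low dimension, cutting-plane methods need only a number of evaluations polynomial in $d$ and $\ln(\kappa/\varepsilon)$ [6,7], and a lower bound of order $d\ln(1/\varepsilon)/\ln d$ is known in a suitable range of parameters [8]. For multivalued contractions, Vlatakis-Gkaragkounis and Xiong [9] proved that a projected version of Nadler's problem is complete for the class CLS. The fixed-dimension lower bounds of Hirsch, Papadimitriou and Vavasis [10] concern maps that are not contractions.

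We show that the advantage of low dimension almost disappears for compact-valued operators. For deterministic methods and accuracies $\kappa^{-1/3}\le\varepsilon\le1/2$, Noor's iteration is asymptotically within a factor of two of optimal in a dimension smaller than $\ln\ln\kappa$. Single-valued contractions in that dimension need only polylogarithmically many evaluations. Under the same restrictions, we obtain a lower bound of order $\kappa^{1-a}\ln(1/\varepsilon)$ in every dimension $d\ge510$, where $a=d^{-(1/10-o(1))d}$.

The proof uses a resisting oracle in the sense of Nemirovsky and Yudin [11]. Its second-order argument is inspired by the curvature game of Kohn and Serfaty [12] and by level set methods in higher codimension [13]. Summing the threats posed by earlier queries is an idea from Erdős and Selfridge [14], and separating them into scales resembles strategies for the angel problem [15].

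Section 2 defines the model of computation. Section 3 contains the construction and the lower bounds.

## 2. PRELIMINARIES

Let $H=\mathbb R^d$ with the Euclidean norm, and let $K\subset H$ be nonempty, closed and convex. Write $C(H)$ for the nonempty compact subsets of $H$, with the Hausdorff metric $M$. For $T,A,g:H\to H$ and $V:H\to C(H)$, the problem of [1] asks for $u\in H$ and $y\in V(u)$ with $g(u)\in K$ and

$$\langle Tu+Ay,\,v-g(u)\rangle\ge0\quad\text{for all }v\in K.\tag{2.1}$$

We write $T$ as single-valued because the Lipschitz condition of [1] forces it to be so.

Assume that $T,g$ are strongly monotone with constants $\alpha_T,\alpha_g$, and that $T,g,A,V$ are Lipschitz with constants $\beta_T,\beta_g,\beta_A,\beta_V$. Then $g$ is bijective. For $\rho>0$, the convergence proof in [1] rests on

$$k_0:=\sqrt{1-2\alpha_g+\beta_g^2}<1,\qquad
\theta:=\frac{k_0+\sqrt{1-2\rho\alpha_T+\rho^2\beta_T^2}+\rho\beta_A\beta_V}{1-k_0}<1.\tag{2.2}$$

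Let $P_K$ be the projection onto $K$ and $Q_K=I-P_K$. The *Wiener-Hopf residual* is

$$\operatorname{res}(z)=\min_{y\in V(u)}\|Tu+Ay+\rho^{-1}Q_Kz\|,\qquad u=g^{-1}(P_Kz).$$

Its zeros correspond to the solutions of (2.1), by [1, Theorem 3.1].

**Special Case.** Take $K=H$, $T=g=I$, $A=-I$ and $\rho=1$. Then (2.1) becomes

$$u\in V(u),\qquad\text{with }\theta=\beta_V\text{ and }\operatorname{res}(u)=\operatorname{dist}(u,V(u)).\tag{2.3}$$

All our examples have this form.

**Definition 2.1.** A *method* is given all the data except $V$, together with a point $z_0$ such that $\operatorname{res}(z_0)\le1$. It chooses points $u_1,u_2,\ldots\in H$ deterministically and adaptively, receives the whole set $V(u_j)$ after each choice, and finally outputs a point $z$. Let $\mathcal N(\kappa,\varepsilon,d)$ be the least number of evaluations with which some method guarantees $\operatorname{res}(z)\le\varepsilon$ on all problems satisfying (2.2) with $\theta\le1-1/\kappa$.

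**Lemma 2.1.** *For $\kappa>1$ and $0<\varepsilon<1$, we have $\mathcal N(\kappa,\varepsilon,d)\le\lceil\kappa\ln(1/\varepsilon)\rceil$.*

**Proof.** Algorithm 3.1 of [1] is

$$g(u_n)=P_Kz_n,\qquad z_{n+1}=g(u_n)-\rho(Tu_n+Ay_n),$$

where $y_n\in V(u_n)$ and $\|y_n-y_{n-1}\|\le M(V(u_n),V(u_{n-1}))$. By [1, (3.20)], it satisfies $\|z_{n+1}-z_n\|\le\theta\|z_n-z_{n-1}\|$. Choose $y_0$ to attain $\operatorname{res}(z_0)$. Then $\operatorname{res}(z_n)\le\rho^{-1}\|z_{n+1}-z_n\|\le\theta^n$, and computing $z_n$ takes $n$ evaluations. ∎

## 3. MAIN RESULTS

Each value of our operator will be a large torus from which a small, possibly empty, hole has been removed. The hole must surround each query point, must move at speed at most $\theta$, and must be unaffected at earlier queries by later ones. We describe its complement, at a point $x$, as a union of half-spaces $\{y:\langle y-x,e\rangle\ge r\}$. A potential decides which half-spaces are admitted.

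**Parameters.** Fix an integer $s\ge50$ and put $\nu=1/s$. Let $0<\delta\le\delta_0$, where $\delta_0$ is a sufficiently small absolute constant. Choose $\lambda_1\in[2^{10},(2\delta)^{-1/2}]$ and set

$$\lambda_0=2(1+\nu)^2,\qquad \lambda_{i+1}=\min\{\lambda_i^{s/10},(2\delta)^{-1/2}\}\quad(i\ge1).$$

Let $m\ge1$ be the first index with $\lambda_m=(2\delta)^{-1/2}$. Since $\lambda_i\ge2^{5\cdot2^i}$ for $1\le i<m$, we have

$$\lambda_i\ge4^{i+4}\quad(1\le i<m),\qquad 2^m\le\ln(1/\delta).\tag{3.1}$$

We use two versions of the construction, each with a number $\sigma\ge2$ and an integer $\ell$.

**CASE I.** Assume $2\delta\lambda_1^2\le\nu$. Take $\sigma=\lambda_0^2/2+\nu$ and $\ell\ge4s+5+m+2\lambda_1^2$.

**CASE II.** Take $\sigma=\lambda_1^2$ and $\ell\ge4s+5+m$.

In both cases put $r_j=(1-\sigma\delta)^{j-1}$, and let $N\ge1$ satisfy

$$r_{N+1}\ge\delta^{2/5}.\tag{3.2}$$

In particular, $N\le\delta^{-2}$. Finally, take $L\ge2^{m+2}sN\delta^{-3}$ and let $\mathbb T=\mathbb R^\ell/4L\mathbb Z^\ell$, with the flat distance $|x-y|$.

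**CONSTRUCTION 3.1.** Let $x_1,\ldots,x_N\in\mathbb T$ be given. The variables are $x\in\mathbb T$, a unit vector $e\in\mathbb R^\ell$, and $r\in\mathbb R$. Put $b_j=r_j-r$ and $t_j=|x_j-x|$. If $t_j<L$, let $p_j$ be the shortest representative of $x_j-x$, and define, for $0\le i\le m$,

$$X_j=t_j-\langle p_j,e\rangle,\qquad
\psi_{ij}(t)=\delta r_j\left[\frac12\Big(\lambda_i-\frac t{r_j}\Big)_+^2+\frac{\nu L}{L-t}\right],$$

$$D_{ij}=X_j+\psi_{ij}(t_j),\qquad f_{ij}=\left(\frac{2^i(b_j)_+}{D_{ij}}\right)^s.$$

If $t_j\ge L$, put $f_{ij}=0$.

The *barriers* are the functions $F_i=\sum_jf_{ij}$ for $1\le i\le m$. In Case I, each individual function $f_{0j}$ is also a barrier. With $\chi(t)=(2t-1)_+^3$, define

$$G(x,e,r)=\sum_{\text{barriers }F}\chi(F),\qquad h(x,e)=\min\{r\ge-2:G(x,e,r)\le1\}.$$

The function $G$ is continuous, is $C^2$ in $(e,r)$, and is jointly $C^1$ when $x\notin\{x_1,\ldots,x_N\}$. It vanishes for $r\ge1$, and $\partial_rG<0$ wherever $G>0$. Hence $h$ is continuous and $h<1$. If $G\le1$, then every barrier is at most $1$. Call a barrier *active* if it exceeds $1/2$.

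For $0\le i<m$, put $\tau_i=\delta\lambda_{i+1}^2\le1/2$. Call an index $j$ *$i$-young* if $0<b_j\le\tau_ir_j$, and *$i$-old* if $b_j>\tau_ir_j$. We also write

$$\gamma=\max\{r,\delta^{2/5}\}.$$

By (3.2), $\gamma\le r_j\le1$ whenever $b_j>0$.

**Lemma 3.1.** *Suppose $G(x,e,r)\le1$ and $0\le i<m$. There are at most $2\lambda_{i+1}^2$ $i$-young indices, and each satisfies $b_j\le2\tau_i\gamma$. Moreover,*

$$\sum_{j\ i\text{-old}}f_{ij}\le\tfrac14.$$

**Proof.** A young index satisfies $r<r_j\le r/(1-\tau_i)\le2\gamma$, which gives the bound on $b_j$. Since $r_{j+1}/r_j\le\exp(-2\delta)$ and $-\ln(1-\tau_i)\le2\tau_i$, there are at most $1+\tau_i/\delta\le2\lambda_{i+1}^2$ such indices.

For an old index with $t_j<L$, the inequality $f_{i+1,j}\le1$ gives

$$D_{i+1,j}\ge2b_j>2\tau_ir_j\ge4(D_{i+1,j}-D_{ij}).$$

Thus $D_{ij}\ge\frac34D_{i+1,j}$ and $f_{ij}\le(2/3)^sf_{i+1,j}$. Summing and using $F_{i+1}\le1$ completes the proof. ∎

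For a subspace $E\subset e^\perp$, let $\Delta_Ef$ be the average, over an orthonormal basis of $E$, of the second derivatives of $f$ along the unit-speed great circles through $e$ in those directions. Define

$$\mathcal Lf=|\nabla_xf-(\partial_rf)e|+(1-\delta)\partial_rf+\frac\delta\gamma\,(\Delta_Ef-r\,\partial_rf).$$

This operator is subadditive and positively homogeneous. The next lemma is the central estimate.

**Lemma 3.2.** *Suppose $x\notin\{x_1,\ldots,x_N\}$, $-1<r<1$ and $G(x,e,r)=1$. There is a subspace $E\subset e^\perp$ of dimension $4(s+1)$ such that the derivative of $G$ in $e$ vanishes on $E$ and $\mathcal LG\le0$.*

**Proof.** By Lemma 3.1, a barrier $f_{0j}$ can be active only if $j$ is $0$-young. So at most $m+2\lambda_1^2$ barriers are active in Case I, and at most $m$ in Case II. By the choice of $\ell$, there is a subspace $E\subset e^\perp$ of dimension $4(s+1)$ orthogonal to the $e$-gradients of all active barriers. The terms containing $\chi''$ then drop out of $\Delta_EG$, and

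$$\mathcal LG\le\sum_{F\text{ active}}\chi'(F)\,\mathcal LF.$$

It remains to prove $\mathcal LF\le0$ for each active $F$.

*Step 1: one term.* Consider a positive term $f=f_{ij}$ of an active barrier. Zero terms have $\mathcal Lf=0$ and are omitted from all sums below. We drop the indices on $b,t,p,X,D,\psi$. Differentiation gives $\partial_rf=-sf/b$ and

$$\nabla_xf-(\partial_rf)e=sf\left[\Big(\frac1b-\frac1D\Big)e+\frac{1+\psi'(t)}D\,\frac pt\right].$$

Both coefficients are nonnegative, because $f\le1$ and $\psi'\ge-\delta\lambda_i\ge-1$. The norm of this vector is therefore at most $sf(1/b+\psi'/D)$. Since $r\le\gamma$,

$$\mathcal Lf\le sf\Big(\frac{2\delta}b+\frac{\psi'}D\Big)+\frac\delta\gamma\Delta_Ef.\tag{3.3}$$

Along the great circle with unit tangent $e'$,

$$f''=sf\left[(s+1)\frac{\langle p,e'\rangle^2}{D^2}-\frac{\langle p,e\rangle}D\right].$$

The sum of $\langle p,e'\rangle^2$ over an orthonormal basis of $E$ is at most $t^2-\langle p,e\rangle^2\le2tX\le2tD$. If $i=0$, this sum is zero by the choice of $E$. Put $c_0=1$ and $c_i=1/2$ for $i\ge1$. Using $\langle p,e\rangle=t-X$ and $X\le D$, we obtain

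$$\Delta_Ef\le\frac{sf}D(X-c_it)\le sf\Big(1-\frac{c_it}D\Big).\tag{3.4}$$

Next, $\psi'=-\delta(\lambda_i-t/r_j)_++\omega'$, where $\omega=\nu\delta r_jL/(L-t)\le D$. We have $\omega'=\omega^2/(\nu\delta r_jL)$ and $fD\le2^ib\le2^{m+1}$. Hence

$$\frac{f\omega'}{\delta D}\le\frac{fD}{\nu\delta^2r_jL}\le\frac1{2N}.$$

Also $(\lambda_i-t/r_j)_++c_it/\gamma\ge c_i\lambda_i$, since $\gamma\le r_j$. Substituting these estimates and (3.4) in (3.3) gives

$$\frac{\mathcal Lf}{s\delta}\le f\Big(\frac2b+\frac1\gamma-\frac{c_i\lambda_i}D\Big)+\frac1{2N}.$$

Now sum over the terms of an active barrier $F$. The contributions $1/(2N)$ total at most $1/2<F/\gamma$, so

$$\frac{\mathcal LF}{s\delta}\le\sum f_{ij}\Big(\frac2{b_j}+\frac2\gamma-\frac{c_i\lambda_i}{D_{ij}}\Big).\tag{3.5}$$

*Step 2: the barriers $f_{0j}$ in Case I.* If $f_{0j}>1/2$, then $D_{0j}\le2^{1/s}b_j\le(1+\nu)b_j$. Lemma 3.1 gives $b_j/\gamma\le2\delta\lambda_1^2\le\nu$. Therefore

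$$D_{0j}\Big(\frac2{b_j}+\frac2\gamma\Big)\le2(1+\nu)^2=\lambda_0,$$

and the right side of (3.5) is nonpositive.

*Step 3: an estimate for sums.* Let $i\ge1$. Suppose $Y$ is a set of at most $J$ indices of positive terms, with $\sum_Yf_{ij}\ge1/4$ and $b_j\le B\gamma$ on $Y$. Put

$$\zeta_j=\frac{2^ib_j}{D_{ij}},\qquad \zeta=\frac{2^{i+3}(1+B)}{\lambda_i},\qquad S=\sum_Y\frac{f_{ij}}{D_{ij}}.$$

Since $f_{ij}/D_{ij}=f_{ij}^{1+1/s}/(2^ib_j)$, Jensen's inequality gives

$$S\ge\frac{(4J)^{-1/s}}{2^{i+2}B\gamma}.$$

For $j\in Y$, we also have

$$f_{ij}\Big(\frac2{b_j}+\frac2\gamma\Big)\le\frac{\lambda_i}4\,\frac{\zeta\,\zeta_j^{s-1}}{D_{ij}}\le\frac{\lambda_i}4\,\frac{f_{ij}+\zeta^s}{D_{ij}}.$$

As $D_{ij}\ge\delta\gamma/s$, the contribution of $Y$ to (3.5) is at most

$$\frac{\lambda_i}{4\gamma}\left[\frac{sJ\zeta^s}\delta-\frac{(4J)^{-1/s}}{2^{i+2}B}\right].\tag{3.6}$$

*Step 4: the barriers $F_i$ with $1\le i<m$.* Let $Y$ consist of the $i$-young indices of positive terms. Since $F_i>1/2$, Lemma 3.1 allows us to take $J=2\lambda_{i+1}^2$ and $B=2\tau_i\le1$. By (3.1), $\zeta\le\lambda_i^{-1/2}$. The old indices contribute at most

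$$\frac14\Big(\frac2{\tau_i\gamma}+\frac2\gamma\Big)\le\frac1{\tau_i\gamma}$$

to (3.5). Add this to (3.6) and multiply by $4\tau_i\gamma/\lambda_i$. Using $\lambda_{i+1}\le\lambda_i^{s/10}$ and (3.1), the result is at most

$$2s\lambda_{i+1}^4\lambda_i^{-s/2}-\frac{(8\lambda_{i+1}^2)^{-1/s}}{2^{i+3}}+\frac4{\lambda_i}
\le2s\lambda_i^{-s/10}-\lambda_i^{-7/10}+\frac4{\lambda_i}.$$

Since $s\ge50$ and $\lambda_i\ge2^{10}$, this is at most $(1-8+4)/\lambda_i<0$.

*Step 5: the barrier $F_m$.* Let $Y$ contain the indices of all positive terms, and take $J=\delta^{-2}$ and $B=2\delta^{-2/5}$. By (3.1), $\zeta=O(\delta^{1/10}\ln(1/\delta))$ with an absolute constant. Thus $\zeta\le\delta^{1/12}/2$ if $\delta_0$ is small enough. The first term in the brackets of (3.6) is then at most $\delta^{s/12-3}\le\delta$. The subtracted term is at least

$$\frac{(\delta^2/4)^{1/50}\,\delta^{2/5}}{8\ln(1/\delta)}\ge\delta.$$

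So $\mathcal LF_m\le0$, which completes the proof. ∎

We now measure how deep a point $y$ lies in the hole at $x$. Regard $h$ as periodic on $\mathbb R^\ell$, and put

$$\varphi(x,y)=\Big(\min_{|e|=1}\,[h(x,e)-\langle y-x,e\rangle]\Big)_+.\tag{3.7}$$

Since $h<1$, we have $\varphi(x,y)\le(1-|x-y|)_+$. Using a lift of $y$ nearest to $x$, we may therefore regard $\varphi$ as a continuous function on $\mathbb T\times\mathbb T$.

**Lemma 3.3.** *The function $\varphi$ has the following properties.*

(a) *It is $(1-\delta)$-Lipschitz in $x$.*

(b) *If $0\le t\le\varphi(x,y)$, there is $y'$ with $|y'-y|\le t$ and $\varphi(x,y')\le\varphi(x,y)-t$.*

(c) *The function $\varphi(x_j,\cdot)$ does not depend on $x_{j+1},\ldots,x_N$, and $\varphi(x_j,y)\ge r_{j+1}-|y-x_j|$.*

**Proof.** (a) We work in $\mathbb R^\ell$. Suppose $\varphi(x,y)>0$ and $x$ is not a lift of any $x_j$. Let $e$ attain the minimum in (3.7), and put $r=h(x,e)$. Then $-1<\langle y-x,e\rangle<r<1$, so $G(x,e,r)=1$ and Lemma 3.2 applies. By the implicit function theorem, and because the first derivatives along $E$ vanish,

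$$\nabla_xh=\frac{\nabla_xG}{-\partial_rG},\qquad\Delta_Eh=\frac{\Delta_EG}{-\partial_rG}.$$

Dividing $\mathcal LG\le0$ by $-\partial_rG>0$ gives

$$|\nabla_xh+e|\le1-\delta-\frac\delta\gamma(h+\Delta_Eh).$$

The second-order condition at the minimizer $e$ gives $\Delta_Eh+\langle y-x,e\rangle\ge0$. Hence $h+\Delta_Eh>0$ and $|\nabla_xh+e|\le1-\delta$.

Near $x$, the function $x'\mapsto h(x',e)-\langle y-x',e\rangle$ bounds $\varphi(x',y)$ from above, with equality at $x$. Thus, along any segment avoiding the lifts of the $x_j$, the upper Dini derivative of $\varphi(\cdot,y)$ is at most $1-\delta$ wherever $\varphi>0$. Since $\varphi$ is continuous and nonnegative, the Lipschitz estimate holds on such segments. It extends to all segments by continuity. Taking the maximum over lifts of $y$ gives the estimate on $\mathbb T$.

(b) Take $y'=y+te$, where $e$ is a minimizer in (3.7).

(c) At $x=x_j$, the condition $G\le1$ implies $f_{0j}\le1$ in Case I and $f_{1j}\le1$ in Case II. Either inequality gives $b_j\le\sigma\delta r_j$, that is, $r\ge r_{j+1}$. Consequently,

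$$h(x_j,e)=\min\{r\ge r_{j+1}:G(x_j,e,r)\le1\}.$$

For $r\ge r_{j+1}$, all terms belonging to later points vanish. Both assertions follow. ∎

**Lemma 3.4.** *Let the parameters be as above, with $\delta=(1+\nu)/\kappa$, and let $d\ge2\ell$. For every method using fewer than $N$ evaluations, there is a problem (2.3) in $\mathbb R^d$ with $\theta=1-1/\kappa$ and $\operatorname{res}(z_0)\le1$ on which the output satisfies*

$$\operatorname{res}(z)\ge(1-\sigma\delta)^N-1/\kappa.$$

**Proof.** Put $R=2L/\pi$ and $\xi=\nu/(2\kappa)$. Since $1-\delta+\xi=\theta-\xi$, we may fix $L$ so large that $R>2/\xi$ and

$$\frac{1-\delta}{1-2/(\xi R)}+\xi\le\theta.\tag{3.8}$$

Embed $\mathbb T$ in $\mathbb R^{2\ell}\subset\mathbb R^d$ as a product $\Sigma$ of circles of radius $R$, using the arc length parametrization $\iota$. Comparing chords with arcs in each factor gives

$$(1-1/R)\min\{|x-y|,1\}\le\|\iota(x)-\iota(y)\|\le|x-y|.\tag{3.9}$$

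Let $a(u)=\operatorname{dist}(u,\Sigma)$. When $a(u)<R$, let $\Pi(u)\in\mathbb T$ be given by the angles of the $\ell$ planar components of $u$. Define

$$\Phi(u,y)=\big(\varphi(\Pi(u),y)-\xi a(u)\big)_+\quad\text{if }a(u)<2/\xi,$$

and $\Phi(u,y)=0$ if $a(u)>1/\xi$. The definitions agree on the overlap because $\varphi\le1$. Set

$$V(u)=\{\iota(y):\Phi(u,y)=0\}.$$

These sets are nonempty and compact.

Where $a<2/\xi$, the map $\Pi$ has local Lipschitz constant at most $(1-2/(\xi R))^{-1}$. By Lemma 3.3(a) and (3.8), $\Phi$ is locally, and hence globally, $\theta$-Lipschitz in $u$. If $\iota(y)\in V(u')$, then Lemma 3.3(b) and (3.9) give

$$\operatorname{dist}(\iota(y),V(u))\le\Phi(u,y)\le\theta\|u-u'\|.$$

So $V$ is $\theta$-Lipschitz for the Hausdorff metric. Fix any $z_0\in\Sigma$. Then $\operatorname{res}(z_0)\le1$, because $\varphi(x,y)=0$ when $|x-y|=1$.

We now choose the points $x_j$ by running the method. We may assume that it makes exactly $N-1$ evaluations, and we call its output $u_N$. When it proposes $u_j$, put $x_j=\Pi(u_j)$ if $a(u_j)<R$, and choose $x_j$ arbitrarily otherwise. By Lemma 3.3(c), the set $V(u_j)$ is determined by $u_1,\ldots,u_j$, so it can be returned at once. All answers are therefore values of the single operator $V$ built from the final list.

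If $a(u_N)\ge1$, then $\operatorname{res}(u_N)\ge1$. Otherwise, let $\iota(y)\in V(u_N)$. Lemma 3.3(c) gives $|y-x_N|\ge r_{N+1}-\xi$. Every planar component of $u_N$ has norm at least $R-1$, so the law of cosines in each plane gives

$$\|u_N-\iota(y)\|^2\ge(1-1/R)\,\|\iota(x_N)-\iota(y)\|^2.$$

With (3.9), this yields $\|u_N-\iota(y)\|\ge r_{N+1}-\xi-2/R\ge r_{N+1}-1/\kappa$. ∎

**Theorem 3.1.** *As $\kappa\to\infty$, uniformly for*

$$\kappa^{-1/3}\le\varepsilon\le\frac12,\qquad d\ge\frac{25\ln\ln\kappa}{\ln\ln\ln\kappa},$$

*we have*

$$\Big(\frac12-o(1)\Big)\kappa\ln\frac1\varepsilon\ \le\ \mathcal N(\kappa,\varepsilon,d)\ \le\ \Big\lceil\kappa\ln\frac1\varepsilon\Big\rceil.$$

**Proof.** The upper bound is Lemma 2.1. For the lower bound, use Case I with

$$\lambda_1=2^{10},\qquad s=\Big\lceil\frac{2\ln\ln\kappa}{\ln\ln\ln\kappa}\Big\rceil,\qquad\delta=\frac{1+\nu}\kappa.$$

For large $\kappa$, we have $s\ge50$, $\delta\le\delta_0$ and $2\delta\lambda_1^2\le\nu$. Since $(s/10)^{s-1}=(\ln\kappa)^{2+o(1)}$, we also have $m\le s$. Thus $\ell=5s+5+2^{21}$ is allowed, and $2\ell\le d$ for large $\kappa$.

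Let $N$ be the largest integer with $(1-\sigma\delta)^N>\varepsilon+1/\kappa$. Condition (3.2) holds because $\kappa^{-1/3}\ge\delta^{2/5}$ for large $\kappa$. Lemma 3.4 gives

$$\mathcal N(\kappa,\varepsilon,d)\ge N\ge\frac{\ln(1/\varepsilon)-\kappa^{-2/3}}{-\ln(1-\sigma\delta)}-1.\tag{3.10}$$

Finally, $\nu\to0$, so $\sigma\delta=(2+o(1))/\kappa$. ∎

**Theorem 3.2.** *There are absolute constants $c,\kappa_0>0$ with the following property. For every integer $s\ge50$, every $d\ge10s+10$, every $\kappa\ge\kappa_0$ and every $\varepsilon\in[\kappa^{-1/3},1/2]$,*

$$\mathcal N(\kappa,\varepsilon,d)\ge c\,\kappa^{1-a}\ln\frac1\varepsilon,\qquad a=(10/s)^{s-1}.$$

**Proof.** Use Case II with $\delta=(1+\nu)/\kappa$ and $\lambda_1=\max\{2^{10},\kappa^{a/2}\}$. Since $a\le5^{-49}$, these parameters are allowed once $\kappa$ exceeds an absolute constant. Moreover,

$$\lambda_1^{(s/10)^{s-1}}\ge\sqrt\kappa\ge(2\delta)^{-1/2},$$

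so $m\le s$ and we may take $\ell=5s+5$. Choose $N$ as in the preceding proof. Then (3.10) holds with $\sigma\delta\le2^{21}\kappa^{a-1}$, which gives the result. ∎

**REMARK 3.1.** The bounds cover every deterministic method that learns about $V$ through its values. This includes all rearrangements of the Wiener-Hopf equations, and inertial or cutting-plane variants, with any selection rule. They do not cover randomized methods, or the subclass of convex-valued operators. For $\varepsilon<\kappa^{-1/3}$, they give only the bound at $\varepsilon=\kappa^{-1/3}$. The numerical constants have not been optimized, and Theorem 3.1 takes effect only for extremely large $\kappa$. We do not know whether its factor $1/2$ can be replaced by $1$, or whether a bound linear in $\kappa$ holds in one fixed dimension.
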